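\documentclass[a4paper,runningheads]{llncs}
\usepackage{amsmath,amssymb,enumitem}

\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\Tp}{\mathrm{Tp}}
\newcommand{\lo}{\mathbf{0}}
\newcommand{\hi}{\mathbf{1}}
\newcommand{\subs}{\sqsubseteq}
\newcommand{\ovr}{\mathtt{ovr}}
\newcommand{\act}{\mathtt{act}}
\newcommand{\naf}{\mathop{\mathtt{not}}}
\newcommand{\DLliteR}{\textsl{DL-Lite}_{\mathcal R}}
\newcommand{\EndEx}{\mbox{}~\hfill$\Diamond$}
\setitemize{label=--,leftmargin=*}

\title{The Cost of Justifying Exceptions in Horn Description Logics: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of Justifying Exceptions}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Under the semantics of justifiable exceptions, a default is overridden only if
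it can be refuted. The known general translation to answer set programs checks
this with one copy of the deduction rules per candidate exception, at quadratic
cost. For $\DLliteR$ the copies are known to be unnecessary. We determine which
ontologies need the quadratic cost. We consider any fixed normalized TBox in a
Horn description logic with inverse roles, with defaults on named individuals
listed in the data. For data of size $N$, either all exceptions of a justified
model can always be justified together in $O(N^{2-\varepsilon})$ resolution
steps, for some $\varepsilon>0$, or $\Omega(N^2/\log^3N)$ steps are sometimes
needed. In the first case there is a translation to ground normal programs that
runs in time $O(N^{2-\varepsilon})$. In the second case there is none for any
$\varepsilon>0$, unless the nondeterministic strong exponential time hypothesis
fails. Deciding which case holds is ExpTime-complete.
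\end{abstract}

\section{Introduction}

Description logic (DL) knowledge bases often have to tolerate individuals that
break a general rule. In the semantics of \emph{justifiable exceptions} of
Bozzato, Eiter and Serafini~\cite{BES18}, an instance of a defeasible axiom is
dropped only when the remaining knowledge refutes it. Every exception thus
requires the proof of a negative fact. Their translation to answer set programs
finds these proofs with \emph{test environments}: for each candidate exception,
a separate copy of the deduction rules assumes the fact in question and looks
for a contradiction. Even if one copy has ground size linear in the size $N$ of
the data, all copies together have size of order $N^2$.

In~\cite{BES19}, later extended in~\cite{BES22}, the same authors showed that
for $\DLliteR$ the copies can be replaced by contrapositive rules. They traced
this to the absence of disjunctive negative information. This leaves open where
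the boundary lies: for a given ontology, is the quadratic cost an artefact of
the encoding, or must every encoding pay it?

We answer this question for each TBox of a Horn DL that contains normalized
$\mathcal{ELHI}_\bot$ and the normal form of $\DLliteR$ in~\cite{BES19}. The
boundary is not given by the forms of the axioms. With defeasible assertions of
$A$, the TBox $\{\exists R.A\subs A,\ A\sqcap\exists S.B\subs B\}$ is on the
quadratic side, and \emph{adding} $\exists R^-.A\subs A$ moves it to the
subquadratic side. Throughout, defaults concern named individuals, and the data
say to which of them they apply. Our contributions are the following.
\begin{itemize}
\item In Section~\ref{sec:dich} we define a finite configuration, the
\emph{wired switch}, and state the dichotomy that it governs.
\item In Section~\ref{sec:upper} we prove that without a wired switch the
refutations of different exceptions can share enough lemmas to have total
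length $O(N^{2-\varepsilon})$. This gives a subquadratic translation, and is
the main part of the work.
\item In Section~\ref{sec:lower} we show that a wired switch forces nearly
quadratic cost. The bound is unconditional for resolution derivations. For
arbitrary translations to normal programs it assumes the nondeterministic
strong exponential time hypothesis. We also show that the criterion is
ExpTime-complete.
\end{itemize}

\section{Preliminaries}

\noindent\textbf{The description logic.}
A \emph{role} is a role name or its inverse. A \emph{TBox} $\T$ is a finite set
of axioms of the forms
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{(a) } C\subs B & \text{(b) } C\sqcap\exists r.C'\subs B &
\text{(c) } C\subs\exists r.C'\\[.5ex]
\text{(d) } r\subs R & \text{(e) } r\subs\bot & \text{(f) } \mathrm{Irr}(r)
\end{array}
\]
with the usual semantics. Here $C,C'$ are possibly empty conjunctions of concept
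names, $B$ is a concept name or $\bot$, $R$ is a role, and $r$ is a nonempty
conjunction of roles. An \emph{atom} is $A(a)$ or $R(a,b)$, over any of the
names in $\T$; we identify $R^-(a,b)$ with $R(b,a)$. An \emph{ABox} is a finite
set of individuals with a set of literals (atoms and negated atoms) on them. It
is \emph{consistent} if it has a common model with $\T$. We make the unique
name assumption.

\smallskip\noindent\textbf{Justified exceptions.}
A \emph{schema} is a pair $\Sch=(\T,\Delta)$, where $\Delta$ is a set of concept
and role names of $\T$. A \emph{defeasible knowledge base (DKB)} $\K$ over
$\Sch$ consists of $\T$, an ABox $\A$, and defeasible assertions
$\mathrm D(\delta)$ for $\delta\in\D$, where $\D$ is a finite set of atoms with
predicates in $\Delta$. Its size $N$ is the number of its individuals and
assertions. For $\chi\subseteq\D$ let $\A_\chi=\A\cup(\D\setminus\chi)$. As
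in~\cite{BES19}, the set of exceptions $\chi$ is \emph{justified} if $\A_\chi$
is consistent and $\T\cup\A_\chi\models\neg\delta$ for all $\delta\in\chi$.

To make an axiom $\alpha$ defeasible, conjoin a fresh name $F_\alpha\in\Delta$
to its left-hand side: a concept name in (a)--(c), and a role name, added to
$r$, in (d)--(f). Then assert $\mathrm D(F_\alpha(\mathbf e))$ for each tuple
$\mathbf e$ of named individuals to which $\alpha$ should apply by default. Our
upper bounds cover in particular the case where all individuals and all linked
pairs are listed. The lower bounds use the freedom to choose the list.

\smallskip\noindent\textbf{Translations and derivations.}
We use ground normal programs with constraints, under answer set
semantics~\cite{GL91}. Except in Proposition~\ref{prop:exp} the schema is fixed,
and constants may depend on it. The notation $\tilde O$ hides factors
polylogarithmic in $N$.

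\begin{definition}[translation]
A \emph{translation} for $\Sch$ is an algorithm that maps each DKB over $\Sch$
to a ground normal program, such that $\chi$ is justified iff
$\chi=\{\delta\in\D\mid\ovr(\delta)\in M\}$ for some answer set $M$. Its
\emph{cost} is its running time.
\end{definition}
A non-ground encoding followed by a grounder is a translation. There is no
restriction on auxiliary atoms or on the use of default negation.

\begin{definition}[derivation]
A \emph{local clause} is a ground Horn clause on at most two individuals that is
entailed by $\T$. A \emph{derivation} for $\chi$ is a sequence of ground Horn
clauses that contains $\neg\delta$ for all $\delta\in\chi$. Each clause in it is
either \emph{initial}, that is, a local clause or a literal of $\A_\chi$, or
follows propositionally from two earlier clauses.
\end{definition}
This is resolution with weakening, where a lemma may serve many exceptions.

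The \emph{nondeterministic strong exponential time hypothesis
(NSETH)}~\cite{CGIMPS16} states that for every $\varepsilon>0$ there is a $k$
such that unsatisfiability of $k$-CNFs with $n$ variables is not in
nondeterministic time $O(2^{(1-\varepsilon)n})$.

\section{Schemas with Wired Switches}
\label{sec:dich}

\noindent\textbf{Networks.}
We use the standard view of ABoxes as constraint problems over types,
cf.~\cite{LW17}. A \emph{type} is the set of concept names that hold at some
element of some model of $\T$. The set $\Tp$ of types is closed under
intersection, since products of models are models. For types $\sigma,\tau$ and a
role conjunction $r$, take two elements of these types, link the first to the
second by $r$, and close under (d). Put $(\sigma,\tau)\in\rho_r$ if the result
satisfies the axioms (b) and (e). The relation $\rho_r$ is closed under
componentwise intersection and contains the types of every $r$-linked pair in a
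model of $\T$.

A \emph{network} is a finite set of variables with a set of constraints
$A(u)$, $\neg A(u)$ and $\rho_r(u,v)$, where $u=v$ is allowed. A
\emph{solution} assigns types to the variables and satisfies all constraints.
Solutions are closed under pointwise intersection, so a solvable network has a
least solution. A relation is \emph{definable} if it is the projection of the
solutions of a network to a tuple of variables. Definable relations are closed
under conjunction and existential quantification. The conditions
$u\subseteq\sigma$, $u\supseteq\sigma$ and $u=\sigma$ are definable by literals.

The network of an ABox has its concept literals and, for each pair $a,b$ in a
positive role literal, the constraint $\rho_r(a,b)$, where $r$ collects all
roles asserted from $a$ to $b$. We speak of solutions of the ABox. Its
\emph{role closure} is the closure of its role atoms under (d). It is
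\emph{role-consistent} if this closure violates no axiom (e) or (f) and no
negative role literal.

\begin{lemma}\label{lem:types}
An ABox is consistent iff it is role-consistent and has a solution. In that case
every solution gives the types of the individuals in a model whose role atoms on
the individuals are exactly the role closure.
\end{lemma}
\begin{proof}
Necessity is clear. Conversely, interpret the individuals by the solution and
the role closure. This satisfies the ABox and all axioms except (c). If an
element has type $\sigma\supseteq C$ and $C\subs\exists r.C'$ is in $\T$, a
model realizing $\sigma$ gives a type $\tau\supseteq C'$ with
$(\sigma,\tau)\in\rho_r$. Attach a fresh element of type $\tau$ by the closure
of $r$. Repeating this for all elements gives a model in the limit. \qed
\end{proof}

Being closed under intersection, $\Tp$ and the $\rho_r$ are described by Horn
clauses. Let $\mathit{Loc}(\K)$ consist of the $O(N)$ local clauses on single
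individuals and on pairs that occur in a role assertion of $\K$. By
Lemma~\ref{lem:types}, $\A_\chi$ is consistent iff
$\mathit{Loc}(\K)\cup\A_\chi$ is propositionally satisfiable. A test
environment is essentially a copy of $\mathit{Loc}(\K)$. With one copy for each
$\delta\in\D$, every schema has a translation of cost $O(N^2)$ and derivations
of length $O(N^2)$.

\smallskip\noindent\textbf{Switches and wires.}
Let $q\subseteq p$ be types. A switch passes a signal from $u$ to $v$ when its
control $z$ has value $p$, and need not pass it when $z$ has value $q$. A wire
lets a defeasible atom force the value $p$, while being inert otherwise.

\begin{definition}[switch]
A \emph{$(p,q)$-switch} is a definable relation $H(z,u,v)$ such that, for some
types $\lo\subsetneq\hi$:
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item all its triples satisfy $z\subseteq p$ and $u,v\in\{\lo,\hi\}$;
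\item it contains $(p,\hi,\hi)$, $(p,\lo,\lo)$, $(q,\hi,\hi)$, $(q,\lo,\lo)$ and
$(q,\hi,\lo)$, but not $(p,\hi,\lo)$.
\end{enumerate}
\end{definition}
By (S2), $q\neq p$, and $z,u,v$ are distinct variables of any defining network.
The \emph{site} of an atom is the set of its one or two individuals.

\begin{definition}[wire]
A \emph{$(p,q)$-wire} consists of an atom $\delta$ with predicate in $\Delta$
and site $X$, an ABox $W$ such that $W\cup\{\delta\}$ is role-consistent, and an
individual $z\notin X$. The network of $W$ may be extended by further
constraints on individuals outside $X$. We require:
\begin{enumerate}[label=(W\arabic*),leftmargin=*]
\item $W\cup\{\delta\}$ has a solution, and its least solution has $z=p$;
\item $W$ has two solutions that agree on $X$, one with $z=p$ and one with $z=q$.
\end{enumerate}
A schema has a \emph{wired switch} if for some $p,q$ it has both a
$(p,q)$-switch and a $(p,q)$-wire.
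\end{definition}

\begin{example}\label{ex:hard}
Let $\T_1=\{\exists R.A\subs A,\ A\sqcap\exists S.B\subs B\}$ and
$\Delta=\{A\}$. Put $p=\lo=\{A\}$, $q=\emptyset$ and $\hi=\{A,B\}$. The ABox
$\{R(z,x)\}$ with $\delta=A(x)$ is a wire. The atoms $R(y,z)$, $S(y,u)$,
$S(v,y)$, with literals that enforce (S1), define a switch. \EndEx
\end{example}

\begin{example}
Suppose that $C'$ is empty in all axioms (b), as for $\DLliteR$ with defeasible
axioms. Then each $\rho_r$ is a product of two sets. In a wire, we could combine
the solution of (W1) on $X$ with the solution that has $z=q$ outside $X$. This
forces $q=p$, so there is no wired switch. \EndEx
\end{example}

\begin{theorem}\label{thm:main}
Let $\Sch$ be a schema.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\Sch$ has no wired switch, then for some $\varepsilon>0$ every
justified set has a derivation of length $O(N^{2-\varepsilon})$, and $\Sch$ has
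a translation of cost $O(N^{2-\varepsilon})$.
\item If $\Sch$ has a wired switch, then there are arbitrarily large DKBs with a
justified set whose derivations all have length $\Omega(N^2/\log^3N)$. Under
NSETH, $\Sch$ has no translation of cost $O(N^{2-\varepsilon})$ for any
$\varepsilon>0$.
\item Deciding whether a given schema has a wired switch is ExpTime-complete.
\end{enumerate}
\end{theorem}
Part (i) follows from Propositions~\ref{prop:short} and~\ref{prop:trans}, part
(ii) from Propositions~\ref{prop:res} and~\ref{prop:nseth}, and part (iii) is
Proposition~\ref{prop:exp}.

\section{Subquadratic Translation without Wired Switches}
\label{sec:upper}

We first show that, without a wired switch, an atom $\delta$ can be refuted by
simple steps whose conclusions lie at its site or next to facts of a special
kind: facts that on their own would enlarge the types at the site. If few such
facts arise, the refutation has few steps. If many arise, one of them belongs to
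a small sample shared by all exceptions. Assuming it enlarges the types at the
site, and this can happen only a bounded number of times.

\smallskip\noindent\textbf{Lists and trees.}
Fix a consistent ABox $\A$. Two individuals are \emph{neighbours} if they share
a binary constraint; an individual with a loop is its own neighbour. We recall
arc consistency, cf.~\cite{FV98}. The \emph{list} $L(v)$ starts as the set of
types that satisfy the concept literals on $v$. For a constraint $\rho(u,v)$,
read in either direction, a revision deletes from $L(u)$ all types without a
$\rho$-partner in $L(v)$. After $O(N)$ effective revisions nothing changes.

A \emph{tree over $\A$} is a finite tree in which each node $t$ lies \emph{over}
an individual $\pi t$, and adjacent nodes lie over neighbours. We read it as an
ABox: $t$ gets the concept literals of $\pi t$, and an edge $tt'$ gets all role
atoms between $\pi t$ and $\pi t'$. By induction on the revisions, each list is
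always the set of root values in the solutions of some tree. Hence lists are
definable and closed under intersection. From now on $L$ denotes the final
lists, and each node $t$ of a tree also carries the constraint $t\in L(\pi t)$.
This abbreviates attaching the defining tree at $t$, and we leave the attached
nodes implicit.

\begin{lemma}\label{lem:ac}
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item The least solution $s_0$ of $\A$ is given by $s_0(v)=\min L(v)$.
\item In a tree over $\A$, every solution of a nonempty subtree extends to the
tree.
\item If an assignment $\lambda$ to a set $Z$ of individuals does not extend to
a solution of $\A$, then some tree has no solution with $t=\lambda(\pi t)$ for
all nodes $t$ over $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every solution respects the lists. If no list is empty, a constraint
$\rho(u,v)$ contains pairs $(\min L(u),\tau)$ and $(\sigma,\min L(v))$ within
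the lists, and so contains their intersection. This proves (1). For (2), extend
the solution edge by edge. For (3), restart the revisions with
$L(v)\cap\{\lambda(v)\}$ for $v\in Z$. By the argument for (1) some list becomes
empty, and its tree is as required. \qed
\end{proof}

Let $\kappa=|\Tp|$ and $k=\kappa^{4^\kappa}+1$. A \emph{pin} is a condition
$t=\sigma$ on a node. The first half of the next proof adapts the comb argument
of Barto~\cite{Barto13}.

\begin{lemma}\label{lem:comb}
Let a tree over $\A$ have pins $z_i=p_i$ on distinct leaves $z_1,\dots,z_m$,
where $m>k$. Suppose that no solution satisfies all pins, but for each $i$ some
solution $s_i$ satisfies all pins except the $i$-th. Then there is a
$(p_i,q)$-switch for some $i$ and some $q\in L(\pi z_i)$ with $q\subseteq p_i$.
\end{lemma}
\begin{proof}
\emph{Step 1: a repeatable segment.}
Root the tree at $z_1$. If $z_i$ and $z_j$ lie below different children of a
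node $t$, then $s_i(t)\ne s_j(t)$, since otherwise $s_i$ and $s_j$ could be
combined to satisfy all pins. So at most $\kappa$ child subtrees of $t$ contain
pins. Call $t$ a \emph{fork} if at least two do. As $m>k$, some branch has more
than $4^\kappa$ forks.

A fork $t$ divides the tree into an upper and a lower part, both containing $t$.
Let $U_t$ and $V_t$ be the sets of values of $t$ in the solutions of these
parts that satisfy their pins. These sets are disjoint. Choose a fork $t$ above
a fork $t'$ with $(U_t,V_t)=(U_{t'},V_{t'})=:(U,V)$. The segment common to the
lower part of $t$ and the upper part of $t'$ contains a pinned leaf $z_i$. Let
$G(z,u,v)$ be the relation that this segment defines on $(z_i,t,t')$ when its
other pins are imposed. Put $p=p_i$ and $G_p=\{(u,v)\mid G(p,u,v)\}$. Then $U$
is the $G_p$-image of $U$, and $V$ is the $G_p$-preimage of $V$.

The solution $s_i$ gives $(q_0,\sigma_0,\tau_0)\in G$ with $\sigma_0\in U$ and
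$\tau_0\in V$. Walking backwards in $U$, we find a $G_p$-walk of some length $e$
to $\sigma_0$ from an element $\sigma$ on a cycle in $U$. Likewise there is a
walk of some length $e'$ from $\tau_0$ to an element $\tau$ on a cycle in $V$.
By moving $\tau$ along its cycle, we make $e+1+e'$ a multiple of both cycle
lengths. Define
\[
G'(z,u,v)\iff\exists y,y'\ \bigl(G_p^{e}(u,y)\wedge G(z,y,y')\wedge
G_p^{e'}(y',v)\bigr).
\]
Let $E(u,v)$ be $G'(p,u,v)$, and let $F(u,v)$ be $\exists z\,G'(z,u,v)$. Then
$E\subseteq F$ and
\begin{equation}\label{eq:pair}
(\sigma,\sigma),(\tau,\tau)\in E,\qquad(\sigma,\tau)\in F.
\end{equation}
No $E$-walk leads from $\sigma$ to $\tau$, because such walks stay in $U$.

\emph{Step 2: reduction to two values.}
Write $\langle\sigma,\tau\rangle$ for the least definable set that contains
$\sigma$ and $\tau$. Call $(\sigma,\tau)$ \emph{separated} if it satisfies
\eqref{eq:pair} and no $E$-walk inside $\langle\sigma,\tau\rangle$ leads from
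$\sigma$ to $\tau$. Choose a separated pair for which
$J=\langle\sigma,\tau\rangle$ is smallest. The conditions $(\omega,\omega)\in E$,
$(\sigma,\omega)\in F$ and $(\omega,\tau)\in F$ on $\omega$ are definable, and
they hold for $\sigma$ and $\tau$. So they hold for all $\omega\in J$. Since
walks can be concatenated, for each $\omega\in J$ one of the pairs
$(\sigma,\omega)$ and $(\omega,\tau)$ is separated. By minimality that pair
generates $J$.

Taking $\omega=\sigma\cap\tau$ and passing to the new pair, we may assume that
$\{\sigma,\tau\}=\{\lo,\hi\}$ with $\lo\subsetneq\hi$. Intervals are definable,
so $J$ lies between $\lo$ and $\hi$. For $\omega$ strictly between them,
$\langle\lo,\omega\rangle$ misses $\hi$ and $\langle\omega,\hi\rangle$ misses
$\lo$. Hence $J=\{\lo,\hi\}$. After swapping $u$ and $v$ if necessary, we have
$(\sigma,\tau)=(\hi,\lo)$.

\emph{Step 3: the switch.}
Take $(q_1,\hi,\lo)\in G'$ and put $q=q_1\cap p$. Let $G''$ be $G'$ restricted
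to $z\subseteq p$ and $u,v\in J$. It contains $(p,\hi,\hi)$ and $(p,\lo,\lo)$,
but not $(p,\hi,\lo)$. By intersection it also contains $(q,\hi,\lo)$ and
$(q,\lo,\lo)$; in particular $q\in L(\pi z_i)$. Define $H(z,u,v)$ as
\[
\begin{array}{l@{\qquad}l}
\exists y\,\bigl(G''(z,u,y)\wedge G''(p,y,v)\bigr)&\text{if }(p,\lo,\hi)\in G'',\\[.5ex]
\exists y\,\bigl(G''(z,u,y)\wedge G''(z,v,y)\bigr)&\text{otherwise.}
\end{array}
\]
In both cases $y=u$ witnesses the two required triples with $z=p$, and $y=\lo$
the three with $z=q$. If $z=p$ and $u=\hi$, then $y=\hi$ and so $v=\hi$. \qed
\end{proof}

\noindent\textbf{Refutation by probes.}
Let $\delta$ be an atom with predicate in $\Delta$ and site $X$, such that
$\A\cup\{\delta\}$ is role-consistent but inconsistent. Adding $\delta$ to $\A$
adds or strengthens one constraint on $X$; call the new constraint $\gamma$. We
maintain lower bounds $\lambda(v)\in L(v)$, starting from $\lambda=s_0$.

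\begin{definition}[tied individuals, anchors, probes]
An individual $v$ is \emph{tied} if no solution $s$ of $\A$ has
$s(v)\supseteq\lambda(v)$ and agrees with $s_0$ on $X$. The \emph{anchors} are
the members of $X$, the tied individuals, and the neighbours of tied
individuals. A \emph{probe} is either a tree over $\A$ with between $1$ and $k$
\emph{marked} nodes, all over anchors, or the network formed by $\gamma$ and the
lists on $X$, with all of $X$ marked.
\end{definition}
To use a probe, consider its solutions with $t\supseteq\lambda(\pi t)$ at all
marked nodes $t$. If there is none, the probe \emph{refutes} $\delta$. If the
least one has a value $\sigma\supsetneq\lambda(\pi t)$ at a marked node $t$, we
may \emph{raise} $\lambda(\pi t)$ to $\sigma$. In these two cases the probe
\emph{applies}. Initially no individual is tied. Raising $\lambda$ can only
enlarge the sets of tied individuals and of anchors.

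\begin{lemma}\label{lem:progress}
If $\Sch$ has no wired switch, then after any sequence of raises some probe
applies.
\end{lemma}
\begin{proof}
Suppose that we reach bounds $\lambda^*$ at which no probe applies. Then
\begin{equation}\label{eq:stuck}
\text{every probe has a solution with $t=\lambda^*(\pi t)$ at all marked nodes.}
\end{equation}

\emph{The switch.}
By \eqref{eq:stuck}, $\lambda^*$ satisfies $\gamma$. So its restriction to the
anchors does not extend to a solution of $\A$. Take the tree given by
Lemma~\ref{lem:ac}(3), pin its nodes over anchors to their $\lambda^*$-values,
and split each pinned node into one copy per incident edge. Some piece has no
solution that satisfies its pins, and its inner nodes lie over non-anchors.
Keep a minimal unsatisfiable set of its pins. By Lemma~\ref{lem:ac}(2) and
\eqref{eq:stuck}, more than $k\ge2$ pins remain. Thus every pinned leaf is
adjacent to an inner node, and so lies over an individual that is not tied.
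Lemma~\ref{lem:comb} gives an untied individual $c$ and a $(p,q)$-switch with
$p=\lambda^*(c)$, $q\in L(c)$ and $q\subseteq p$.

\emph{Unfolding the raises.}
Consider finite forests $\Phi$ of trees over $\A$ in which some nodes over $X$
are designated as \emph{site nodes}. Let $[\Phi]$ be the ABox obtained by
identifying each site node $t$ with $\pi t$, and adding $X$ with all literals of
$\A$ on $X$. Each linked pair of $[\Phi]$ carries exactly the role atoms of its
image in $\A$. Hence the identification changes no constraint, and
$[\Phi]\cup\{\delta\}$ is role-consistent.

We claim that at each stage $\lambda$ of the sequence, every individual $v$ has
a forest $\Phi_v$ with a node $t_v$ over $v$, which is a site node if $v\in X$,
such that:
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item all solutions of $[\Phi_v]\cup\{\delta\}$ have $t_v\supseteq\lambda(v)$;
\item $\Phi_v$ has a solution with $t=\lambda^*(\pi t)$ at $t_v$ and at all site
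nodes.
\end{enumerate}
Initially a single node suffices, by Lemma~\ref{lem:ac}(1). If the probe
$\gamma$ raises $x\in X$, replace $\Phi_x$ by the disjoint union of the $\Phi_y$
for $y\in X$, and keep $t_x$. If a tree raises $v$ at a marked node $t$, glue to
each marked node $t'$ a fresh copy of $\Phi_{\pi t'}$ at its distinguished node.
The result is the new $\Phi_v$, with $t_v=t$. In both cases (F1) follows from
the definition of a raise. For (F2), combine the solutions of the parts. In the
second case we also use \eqref{eq:stuck} for the tree, which is still a probe at
$\lambda^*$.

\emph{The wire.}
If $c\notin X$, let $(\Phi,z)$ be the final $(\Phi_c,t_c)$. If $c\in X$, then
$p=s_0(c)$ because $c$ is untied, and we let $\Phi$ be a single non-site node
$z$ over $c$. Both (F1) and (F2) hold for $z$. Put $W=[\Phi]$.

By \eqref{eq:stuck} for one-edge trees, $\lambda^*$ satisfies the constraints of
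$\A$ on $X$. So (F2) gives a solution of $W\cup\{\delta\}$ that equals
$\lambda^*$ on $X$ and has $z=p$. With (F1) this proves (W1).

Since $c$ is untied, some solution $s$ of $\A$ equals $s_0$ on $X$ and has
$s(c)\supseteq p$. Intersect $s\circ\pi$ with the previous solution. We get a
solution of $W$ that equals $s_0$ on $X$ and has $z=p$. Now view it as a
solution of the forest $\Phi$, and intersect it with a solution of $\Phi$ that
has $z=q$, which exists by Lemma~\ref{lem:ac}(2). Every site node keeps its
value, as that value is the minimum of its list. The result is therefore a
solution of $W$ that equals $s_0$ on $X$ and has $z=q$. This proves (W2), so
$\Sch$ has a wired switch, a contradiction. \qed
\end{proof}

\noindent\textbf{Sharing lemmas.}
Let $\Gamma$ be a set of $O(1)$ atoms, $\vec v$ a tuple of $O(1)$ individuals,
and $\rho$ a relation closed under intersection. The \emph{statement}
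$\Gamma\Rightarrow\rho(\vec v)$ says that if the atoms in $\Gamma$ hold, then
the sets of concept names true at $\vec v$ form a tuple in $\rho$. It is a
conjunction of $O(1)$ Horn clauses. A \emph{move} infers a statement from $O(1)$
statements and initial clauses that propositionally imply it. By the
completeness of resolution, a move takes $O(1)$ clauses of $O(1)$ literals.

Each constraint of $\A$, and the statement $\delta\Rightarrow\gamma$, is
obtained in one move. A \emph{context} is a set $\Gamma$ of $O(1)$ concept
atoms. Arc consistency on $\A\cup\Gamma$ takes $O(N)$ moves. It derives
$\Gamma\Rightarrow\bot$ if $\A\cup\Gamma$ is inconsistent, and otherwise the
statements for all its lists.

We use the following fact, proved by sampling in proportion to weight. In a
universe of total weight $O(N)$, any $N^{O(1)}$ sets of weight at least $M$,
where $1\le M\le N$, have a hitting set of size $O((N/M)\log N)$. Its use for
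long paths goes back to Ullman and Yannakakis~\cite{UY91}.

\begin{lemma}\label{lem:walks}
Let $\A\cup\Gamma$ be consistent and $1\le\ell\le N$. After a preprocessing of
$\tilde O(N^2/\ell)$ moves, the following holds for every tree over
$\A\cup\Gamma$. If the tree defines $\rho$ on a tuple $\vec t$ of at most $k$
nodes, then $\Gamma\Rightarrow\rho(\pi\vec t)$ can be derived in $O(\ell)$
moves.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ac}(2), deleting a leaf outside $\vec t$ does not change
$\rho$. After all such deletions the tree is a single node, or consists of at
most $2k$ paths that meet only in endpoints. So it suffices to treat paths, that
is, walks in $\A$.

The \emph{state} of a walk is its last individual together with the relation it
defines between its ends. There are at most $b=2^{\kappa^2}$ states per
individual. The state after one more edge depends only on the edge and the
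previous state, and its statement follows in one move. Thus the statements for
all walks from a given individual take $O(N)$ moves.

For each of the $O(N^2)$ combinations of a first individual and a reachable
state, fix a shortest walk. It repeats no state. So if it has more than $b\ell$
nodes, it visits at least $\ell$ individuals. Hit all these long walks with
$\tilde O(N/\ell)$ individuals, and derive the statements for all walks from
these individuals. A long walk is split at one of them and then takes one move.
A short walk takes $O(\ell)$ moves. \qed
\end{proof}

\begin{proposition}\label{prop:short}
Let $\Sch$ have $h$ concept names and no wired switch, and put
$\eta=4^{-(h+1)}$. Every justified set $\chi$ has a derivation with
$\tilde O(N^{2-\eta})$ clauses of $O(1)$ literals.
\end{proposition}
\begin{proof}
Write $\A$ for $\A_\chi$. If $\A\cup\{\delta\}$ is not role-consistent, the
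clash is on the site of $\delta$, and $\neg\delta$ takes one move. We treat the
other $\delta\in\chi$ in rounds $j=0,\dots,2h+1$. At the start of round $j$,
each unfinished $\delta$ has a context $\Gamma$ such that:
\begin{itemize}
\item the clauses $\delta\to\alpha$ for $\alpha\in\Gamma$ have been derived;
\item if $\A\cup\Gamma$ is consistent, its least solution makes at least $j$
concept atoms true on the site of $\delta$.
\end{itemize}
Initially $\Gamma=\emptyset$. In each round we run arc consistency once for each
context in use. If $\A\cup\Gamma$ is inconsistent, one more move gives
$\neg\delta$. A site has at most $2h$ concept atoms, so in round $2h+1$ this is
the only case. For $j\le2h$ put
\[
M_j=N^{1-2^{j+1}\eta},\qquad \ell_j=N^{(2^{j+1}-1)\eta}.
\]
For each consistent context, perform the preprocessing of
Lemma~\ref{lem:walks} with $\ell_j$.

Give each individual the weight one plus its number of neighbours. For each
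$\delta$, apply probes over $\A\cup\Gamma$ until $\delta$ is refuted or the tied
individuals have total weight at least $M_j$. By Lemma~\ref{lem:progress} one of
these events occurs. Before the last step there are at most $M_j+2$ anchors, and
each is raised at most $h$ times. So there are $O(M_j)$ steps. By
Lemma~\ref{lem:walks}, each takes $O(\ell_j)$ moves and yields either
$\delta\Rightarrow(v\supseteq\lambda(v))$ for the raised individual $v$, or
$\neg\delta$.

For each $\delta$ that is not refuted, consider the set of pairs
$(v,\lambda(v))$ with $v$ tied. Give a pair the weight of its individual. These
sets have weight at least $M_j$ in a universe of weight $O(N)$. Choose one
hitting set of size $\tilde O(N/M_j)$ for all of them. For each $\delta$, pick
one of its pairs $(v,\sigma)$ in the hitting set, and add the atoms $A(v)$,
$A\in\sigma$, to its context. These atoms have been derived from $\delta$. Since
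$v$ is tied, the new least solution, if there is one, is strictly larger on the
site. So both invariants are preserved.

By induction, round $j$ uses $K_j=\tilde O(N^{(2^{j+1}-2)\eta})$ contexts. For
$j\le2h$ it takes
\[
K_j\cdot\tilde O(N^2/\ell_j)+O(NM_j\ell_j)=\tilde O(N^{2-\eta})
\]
moves. The last round takes $O(K_{2h+1}N)=\tilde O(N^{2-2\eta})$ moves. \qed
\end{proof}

\noindent\textbf{The translation and its correctness.}
The program does not have to find these derivations. It guesses one and checks
it.

\begin{proposition}\label{prop:trans}
Under the assumptions of Proposition~\ref{prop:short}, $\Sch$ has a translation
of cost $\tilde O(N^{2-\eta})$.
\end{proposition}
\begin{proof}
The first part of the program guesses $\chi$. For each $\delta\in\D$ it has the
rules
\[
\ovr(\delta)\leftarrow\naf\act(\delta).\qquad
\act(\delta)\leftarrow\naf\ovr(\delta).\qquad
\delta\leftarrow\act(\delta).
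\]
The second part consists of $\A$ and $\mathit{Loc}(\K)$, written as rules and
constraints. It eliminates exactly the guesses for which $\A_\chi$ is
inconsistent.

The third part guesses $\tilde O(N^{2-\eta})$ numbered records of $O(\log N)$
bits. A record holds a clause of bounded length and, unless it is declared
initial, copies of two premises with their smaller record numbers. Whether a
clause is local, or follows from the two copies, depends only on the predicates
and signs and on which individuals are equal. This is checked by a circuit of
size $O(\log N)$.

It remains to check three inclusions: the numbered copies occur among the
records, the literals declared initial belong to $\A_\chi$, and the clauses
$\neg\delta$ for $\delta\in\chi$ occur among the records. For each inclusion,
sort the offered and the requested items together by content, with offers first
among equal items, and check that every request is preceded by an item with the
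same content. The bits $\act(\delta)$ say which items are present. With
Batcher's sorting network~\cite{Batcher68}, this is a circuit constructible in
time $\tilde O(N^{2-\eta})$. We write it as stratified rules and require that it
accepts.

Derivations are sound, so every answer set yields a justified set. By
Proposition~\ref{prop:short} every justified set arises. \qed
\end{proof}

\section{Complexity: Lower Bounds and the Decision Problem}
\label{sec:lower}

A wired switch encodes the orthogonal vectors problem.

\begin{lemma}\label{lem:ov}
Let $\Sch$ have a wired switch, and let $P_1,\dots,P_n,Q_1,\dots,Q_n$ be
nonempty finite sets. In linear time one can construct a consistent ABox $\A$
and atoms $\delta_1,\dots,\delta_n$ over $\Delta$ such that
$\T\cup\A\models\neg\delta_i$ iff $P_i$ meets every $Q_j$.
\end{lemma}
\begin{proof}
Take a \emph{control} $z_c$ for each element $c$ of the sets, disjoint copies
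$X_i$ of the site of the wire with their atoms $\delta_i$, and variables
$u_0,\dots,u_n$ with $u_0=\hi$ and $u_n=\lo$. For $c\in P_i$, add a copy of the
wire with site $X_i$ and output $z_c$. For $c\in Q_j$, add a copy of a network
for the switch on $(z_c,u_{j-1},u_j)$; these copies form \emph{stage} $j$. All
other variables of the copies are fresh. Let $\mathit{on}$ and $\mathit{off}$ be
the values on the site in (W1) and (W2).

The network is solvable: put all sites $\mathit{off}$, all controls $q$, and
$u_1=\dots=u_n=\lo$. Now add $\delta_i$. If $c\in P_i\cap Q_j$, then $z_c=p$ by
(W1) and (S1), and so $u_{j-1}=\hi$ forces $u_j=\hi$. Thus there is no solution
if $P_i$ meets every $Q_j$. If $P_i\cap Q_j=\emptyset$, the following values
extend to a solution:
\begin{equation}\label{eq:val}
\begin{array}{l}
X_i=\mathit{on},\text{ the other sites }\mathit{off};\qquad
z_c=p\text{ for }c\in P_i,\text{ else }z_c=q;\\
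u_t=\hi\text{ for }t<j,\text{ else }u_t=\lo.
\end{array}
\end{equation}

To obtain an ABox we must remove loops and parallel constraints outside the
sites. Number the role conjunctions $r_1,\dots,r_g$ and orient all constraints
on a pair of variables in the same way. Replace each non-site variable $v$ by
copies $v^t$, $t\in\mathbb Z_{2g+1}$. Each copy inherits the concept literals of
$v$ and its role atoms with the sites. Replace a constraint $\rho_{r_e}(u,v)$
between non-site variables by the atoms of $r_e(u^t,v^{t+e})$ for all $t$. Drop
all negative role literals.

Copies now have no loops, and a pair of copies carries at most one conjunction
$r$, with $\rho_r\ne\emptyset$. Pairs that meet a site look as in the wire. So
the ABox is role-consistent, also with $\delta_i$. A solution of the network
gives a solution that is constant on the copies. Conversely, intersecting the
values of all copies of each variable gives a solution of the network. Both
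remain true with $\delta_i$, and Lemma~\ref{lem:types} applies. \qed
\end{proof}

\begin{proposition}\label{prop:res}
If $\Sch$ has a wired switch, there are arbitrarily large DKBs with a justified
set whose derivations all have length $\Omega(N^2/\log^3N)$.
\end{proposition}
\begin{proof}
Let $d\ge3$ and $n=2^d$. Apply Lemma~\ref{lem:ov} to
\[
P_x=\{(i,x_i)\mid i\in\mathbb Z_d\},\qquad
Q_j=\{(j\bmod d,0),\,(j\bmod d,1)\},
\]
for $x\in\{0,1\}^{\mathbb Z_d}$ and $1\le j\le n$. Let $\chi=\D$ consist of all
$\delta_x$. Then $\chi$ is justified and $N=\Theta(nd)$. Fix a derivation for
$\chi$.

We define truth assignments $\alpha_{x,j}$ that are constant on copies. The role
atoms are the role closure of $\A\cup\{\delta_x\}$. The types are given by
\eqref{eq:val}, with $x$ in place of $i$, and are extended inside each wire and
switch by the least solution with these boundary values. The one exception is
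the switch of stage $j$ with boundary $(p,\hi,\lo)$. Its interior gets the
values for $(p,\lo,\lo)$. Thus every violated constraint involves a copy of
$u_{j-1}$. Least solutions grow with their boundary values, so $\alpha_{x,j}$
grows with $j$.

For a clause $\psi$, let $I_x(\psi)$ be the set of $j$ such that $\alpha_{x,j}$
falsifies $\psi$. By monotonicity it is an interval. Call $\psi$
\emph{$x$-large} if $|I_x(\psi)|\ge d$.

\emph{For each $x$, at least $n/(2d)$ clauses are $x$-large.}
The clause $\neg\delta_x$ is falsified for all $j$. An initial clause is
falsified for at most two $j$, by Lemma~\ref{lem:types} applied to the part of
$\A\cup\{\delta_x\}$ on its individuals. Given $j$, follow falsified premises
back from $\neg\delta_x$. We reach an $x$-large clause with a premise $\psi$
that is not $x$-large and has $j\in I_x(\psi)$. Each $x$-large clause accounts
in this way for fewer than $2d$ values of $j$.

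\emph{Each clause $\psi$ of the derivation is $x$-large for at most three $x$.}
If $I_x(\psi)$ has right end $e<n$, then $\psi$ has a head that is false in
$\alpha_{x,e}$ and true in $\alpha_{x,e+1}$. This head concerns $u_e$ or the
interior of stage $e$ or $e+1$. So, counting $n$, the clause $\psi$ allows at
most three right ends. Suppose that $\psi$ is large for $x\ne x'$ with the same
right end. Then the two intervals share $d$ consecutive numbers. Choose $i$ with
$x_i\ne x_i'$ and a shared $j\equiv i\pmod d$.

Let $\beta$ be the intersection of $\alpha_{x,j}$ and $\alpha_{x',j}$, except
that the interiors of both switches of stage $j$ get the least solution for
$(q,\hi,\lo)$. Both controls of that stage have value $q$ in $\beta$. So $\beta$
is a solution of $\A$, and its role atoms are the role closure of $\A$. By
Lemma~\ref{lem:types} and soundness, it satisfies $\psi$. But on each of the two
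interiors $\beta$ agrees with one of $\alpha_{x,j}$ and $\alpha_{x',j}$. Hence
it lies between their intersection and their union, and falsifies $\psi$, a
contradiction.

The derivation therefore has at least $n^2/(6d)=\Omega(N^2/\log^3N)$ clauses.
\qed
\end{proof}

\begin{example}
Add $\exists R^-.A\subs A$ to $\T_1$ of Example~\ref{ex:hard}. Now $A(x)$ and
$A(y)$ are equivalent whenever $x,y$ are connected by $R$-edges in either
direction, so it suffices to refute one atom per component. The reason is a
literal $\neg A(y)$ in the component, or a simple $S$-path that carries $B$ to a
literal $\neg B(y)$. Cut this path at the members of the component. The inner
nodes of the pieces satisfy $A$ without the assumption, and there are $O(N)$
pieces over all components. Lemma~\ref{lem:walks} with $\ell=\sqrt N$ gives
derivations of length $\tilde O(N^{3/2})$. By Proposition~\ref{prop:res}, the
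larger schema has no wired switch. \EndEx
\end{example}

\begin{proposition}\label{prop:nseth}
Assume NSETH. If $\Sch$ has a wired switch, it has no translation of cost
$O(N^{2-\varepsilon})$ with $\varepsilon>0$.
\end{proposition}
\begin{proof}
We use the reduction of Williams~\cite{Williams05}. Split the $n$ variables of a
CNF of fixed clause width into two halves. Let $P_i$ be the set of clauses not
satisfied by the $i$-th assignment to the first half, and define $Q_j$ likewise
for the second half. If one of these sets is empty, the formula is satisfiable.
Otherwise Lemma~\ref{lem:ov} gives a DKB of size $2^{n/2}n^{O(1)}$, with $\D$
the set of all $\delta_i$, in which $\chi=\D$ is justified iff the formula is
unsatisfiable. Run the translation, guess a set of atoms that contains all
$\ovr(\delta_i)$, and check in linear time that it is an answer set. This takes
nondeterministic time $2^{(1-\varepsilon/2)n}n^{O(1)}$ for every fixed width,
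contrary to NSETH. \qed
\end{proof}

\begin{proposition}\label{prop:exp}
Deciding whether a given schema has a wired switch is ExpTime-complete.
\end{proposition}
\begin{proof}
Type elimination computes $\Tp$, and hence all $\rho_r$, in exponential time.
Arc consistency then finds least solutions of exponentially large networks in
exponential time. We try all $p,q,\lo,\hi$.

For switches, take the network whose variables are the $5$-tuples of types, with
all constraints that hold in each coordinate. Let $z=(p,p,q,q,q)$,
$u=(\hi,\lo,\hi,\lo,\hi)$ and $v=(\hi,\lo,\hi,\lo,\lo)$. The five coordinates
are solutions that give the triples required in (S2). Any network defining a
switch maps into this one: choose five witnessing solutions and send each
variable to its tuple of values. Solutions pull back along this map. So if any
switch exists for these types, this network defines one, which we test triple
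by triple.

For wires, try all choices of $\delta$ up to renaming, of the role atoms on $X$
and between $X$ and $z$, and of a triple of types for each member of $X$. Give
$z$ the triple $(p,p,q)$. There are exponentially many choices. Add one
individual for each triple of types and each role-consistent set of role atoms
between that individual and $X$ whose constraints hold in all three coordinates.
Finally add all concept literals, and all binary constraints outside $X$, that
hold in all three coordinates. Suppose that some wire, with its three solutions
from (W1) and (W2), matches the choices. Then the coordinates are solutions of
the new network, and the first also satisfies the constraint added by $\delta$.
The wire maps into the new network, fixing $X$ and $z$, so there too $\delta$
forces $z\supseteq p$. It thus suffices to test whether one of these networks is
a wire.

For hardness, satisfiability of a concept name $A_0$ with respect to a
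normalized $\mathcal{ELI}_\bot$ TBox $\T_0$ is ExpTime-hard, as subsumption in
$\mathcal{ELI}$ is~\cite{BBL08}. Take $\T_0\cup\T_1\cup\{A\subs A_0\}$ and
$\Delta=\{A\}$, with $\T_1$ from Example~\ref{ex:hard} over fresh names. If
$A_0$ is unsatisfiable, (W1) cannot hold. Otherwise fix a type $\sigma$ of
$\T_0$ that contains $A_0$. Add literals that fix the $\T_0$-part of every
variable in Example~\ref{ex:hard} to $\sigma$. This gives a wired switch. \qed
\end{proof}

\section{Discussion and Conclusion}

\noindent\textbf{Related works.}
Test environments and the informal notion of justification safeness come
from~\cite{BES18}. The direct encodings in~\cite{BES19,BES22} concern
$\DLliteR$. We are not aware of an earlier classification of individual
ontologies by the cost of justification. Justified sets are the complements of
maximal consistent subsets of $\D$, so our results also apply to encodings of
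ABox repairs~\cite{LLRRS10} when part of the data is strict. SAT encodings for
querying repairs in $\DLliteR$ are given in~\cite{BBG19}. Individual TBoxes are
classified by data complexity in~\cite{LW17}, and the size of a proof of a
single query answer is studied in~\cite{ABKK22}. Our question concerns the
amount of sharing between many proofs.

The closest lower bound is due to J\"arvisalo and Korhonen~\cite{JK14}: under
the strong exponential time hypothesis, failed literals cannot be detected in
truly subquadratic time, even in Horn formulas. That result is about the worst
case over all formulas. Proposition~\ref{prop:nseth} uses the same kind of
reduction, in the nondeterministic setting of~\cite{CGIMPS16}, and
Proposition~\ref{prop:res} uses a subadditive measure in the tradition
of~\cite{BW01}. Lemma~\ref{lem:comb} is related to the theory of J\'onsson
absorption~\cite{Barto13,KKMM15}, from which we also borrow the passage to a
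two-generated subalgebra. Switches resemble the pentagons of~\cite{BCV13}. The
main new step is the proof that wired switches are the \emph{only} obstruction,
by means of tied individuals and sampled contexts.

\smallskip\noindent\textbf{Summary and future directions.}
For every schema, either justification admits a truly subquadratic translation,
or one test environment per exception is essentially optimal: unconditionally
among resolution derivations, and under NSETH among all translations to normal
programs. The two cases can be told apart in exponential time.

The subquadratic translation is a theoretical one. Its saving $\eta$ decreases
exponentially with the number of concept names, its constants are large, and a
justified set may correspond to many answer sets. Finding the best exponent for
each schema without a wired switch remains open. Our results do not cover role
chains, equality, exceptions on unnamed individuals, or translations to
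disjunctive programs. It is also open which criterion is right when every
default must apply to all named individuals; there the absence of a wired switch
is still sufficient.

\end{document}
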